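\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\FPST}{\ensuremath{\mathsf{FPST}}}
\newcommand{\CLLFP}{\ensuremath{\mathsf{CLLF}_{\mathcal P}}}
\newcommand{\J}{\ensuremath{\mathsf{J}}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\fold}{\s{fold}\,}
\newcommand{\unf}{\s{unf}}
\newcommand{\set}[2]{\{#1\mid #2\}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\pp}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\imp}{\supset}
\newcommand{\hd}{\rightsquigarrow}
\newcommand{\TS}{\mathcal S}
\newcommand{\UD}{\mathcal D}

\title{Proof Search by Normalization:\\
Universal Deductions in Fitch-Prawitz Set Theory}
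\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a polynomial-time construction which assigns to each sequent
of Fitch-Prawitz Set Theory, over intuitionistic logic, a single
quasi-deduction. It is strongly normalizing if the sequent is provable,
and has no normal form otherwise. Thus every theorem has a legal
deduction of polynomial size, which can be written down from the
statement alone. The normalizability oracle with which Honsell, Liquori,
Maksimovi\'c and Scagnetto check proofs can therefore take over the
whole task of finding them. In contrast, there is no computable bound on
proof size if the quantifier rules are dropped, or if proof checking is
required to be decidable. This holds already for theorems built from
implication and membership. Finally, we show that the set which those
authors propose as a type of the strongly normalizing $\lambda$-terms,
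when built by their fixpoint construction, contains all terms, and we
provide a replacement.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fitch-Prawitz Set Theory, \FPST\ \cite{Fitch,Prawitz}, keeps the
unrestricted abstraction rules of na\"ive set theory and restricts the
deductions instead. An arbitrary natural deduction is only a
\emph{quasi-deduction}. It is \emph{legal} if it is normalizable.
Honsell, Liquori, Maksimovi\'c and Scagnetto \cite{HLMS15} use this
theory as the main case study for their Logical Framework \CLLFP, whose
\emph{lock types} record calls to an external oracle. They put each use
of modus ponens behind a lock, and the oracle $\mathtt{Fitch}$ opens it
when the deduction at hand is normalizable.

Their Adequacy Theorem states that a sequent is provable exactly when
\emph{there exists} a suitable proof term. It does not say how large
that term must be, or how to find it. They also sketch a set $\Lambda$
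meant to contain just the strongly normalizing $\lambda$-terms. The idea
is to read off a quasi-deduction of $M\in\Lambda$ from $M$, and to let
normalization settle whether it is legal.

This idea fails for $\Lambda$, but we show that it can be carried out
for \emph{all sequents}. We work over intuitionistic logic. From any
$\Gamma$ and $A$ we compute, in polynomial time, a quasi-deduction
$\UD(\Gamma,A)$ of $A$ from $\Gamma$ such that (Theorem~\ref{thm:main})
\[
\Gamma\vdash_{\FPST}A
\iff \UD(\Gamma,A)\text{ is normalizable}
\iff \UD(\Gamma,A)\text{ is strongly normalizing}.
\]
We call it the \emph{universal deduction} of the sequent. It is an
explicit witness for provability, and it reduces proof search to one
yes/no question to the oracle.

Russell's paradox gives a short quasi-deduction of any formula. The
difficulty is to write one that normalizes whenever any does, and there
are three obstacles. First, normalization can only instantiate the
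formulas it is given, while a normal deduction may use arbitrary sets as
witnesses. We show that every abstraction foreign to the sequent can be
replaced by one paradoxical set. Second, the search has to produce an
actual deduction of $A$, with its assumptions and eigenvariables, and
not a code for one. We write an interpreter for deductions which is
itself a quasi-deduction. Third, both the search and the interpreter
contain divergent subterms. We \emph{freeze} them, so that only the
computation that is needed can take place.

The polynomial bound depends on the quantifier rules and on the
undecidability of the oracle. If either is given up, no computable bound
remains (Theorem~\ref{thm:lower}). To prove this we represent every
recursively enumerable set using only implication and membership, the
fragment whose rules are displayed in \cite{HLMS15}. So detours through
quantifiers shorten deductions of quantifier-free theorems from
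non-recursive to polynomial size.

Section~\ref{sec:system} fixes the system and analyses its normal
deductions. Section~\ref{sec:universal} constructs the universal
deduction, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:cases} returns to the case studies of \cite{HLMS15}.
Earlier work, and the techniques we borrow, are discussed in
Section~\ref{sec:related}.

\section{The System \FPST}\label{sec:system}

\subsection{Syntax and Deductions}

We write $\set xA$ for the abstraction $\lambda x.A$ of \cite{HLMS15}.
Terms and formulas, up to renaming of bound variables, are
\[
s,t::=x\mid\set xA\qquad
A,B,C::=\bot\mid s\in t\mid A\imp B\mid A\,\&\,B\mid A\vee B
\mid\forall x.A\mid\exists x.A .
\]
The rules are those of intuitionistic natural deduction, together with
$\s{fold}$, which infers $t\in\set xA$ from its \emph{unfolding}
$A[t/x]$, and the converse rule $\unf$. Negation is $A\imp\bot$. We do
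not treat variants with classical or primitive strong negation.
Quasi-deductions are written as proof terms, with their formulas left
implicit:
\[
\begin{array}{rcl}
D&::=&h\mid\lambda h.D\mid\Lambda x.D\mid\fold D\mid\pr DD\mid
\s{in}_i\,D\mid(t,D)\mid D\,e,\\
e&::=&D\mid t\mid\unf\mid\s{pr}_i\mid[h.D,\,h.D]\mid[x,h.D]\mid\s{abort}.
\end{array}
\]
The first four eliminations $e$ are \emph{simple}. The last three, for
$\vee$, $\exists$ and $\bot$, are \emph{general}. The \emph{lines} of a
quasi-deduction are the nodes of its tree. Its \emph{size} counts all
symbols, including those of the formulas at every line.

Reduction contracts an introduction followed by an elimination, as in
$(\fold D)\,\unf\to D$. It also permutes an elimination into the
branches of a preceding general elimination, which includes
$D\,\s{abort}\,e\to D\,\s{abort}$. A normal deduction is \emph{neutral}
if it is an assumption followed by simple eliminations. Every normal
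deduction is neutral, or is a neutral one followed by one general
elimination, or ends with an introduction. We write $\Gamma\vdash A$ if
$A$ has a legal, equivalently a normal, deduction from $\Gamma$. We
abbreviate ``strongly normalizing'' to SN.

\subsection{The Metatheory of Normal Deductions}

Let $\hd$ be the reflexive and transitive closure of the head steps
\[
(\lambda h.D)\,D'\,\vec e\to D[D'/h]\,\vec e,\qquad
(\Lambda x.D)\,t\,\vec e\to D[t/x]\,\vec e,\qquad
(\fold D)\,\unf\,\vec e\to D\,\vec e,
\]
where the first is allowed only if $D'$ is SN or $h$ occurs in $D$.
Clearly $D_1\hd D_2$ implies $D_1\,e\hd D_2\,e$. The first two lemmas
are standard.

\begin{lemma}[Head expansion]\label{lem:sn}
If $D_1\hd D_2$ and $D_2$ is SN, then $D_1$ is SN. An introduction with
SN premises is SN. So is $h\,\vec e$, if the deductions in $\vec e$ are
SN and all eliminations except possibly the last are simple.
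\end{lemma}
\begin{proof}
Consider one head step. Its argument $D'$, if any, is SN, either by
assumption or as a subterm of $D_2$. A reduction of $D_1$ which
contracts the head redex reaches a reduct of $D_2$. An infinite
reduction which never does so makes infinitely many steps in $D$ or
$\vec e$, and these can be replayed on $D_2$. In the other two claims,
all reductions take place inside the given SN deductions.
\end{proof}

The \emph{components} of a formula are its two immediate subformulas for
a binary connective, the formulas $B[t/x]$ for $\forall x.B$ and
$\exists x.B$, and the unfolding for $t\in\set xB$.

\begin{lemma}[Components]\label{lem:comp}
Each formula in a normal deduction of $A$ from $\Gamma$ is reached from
$\Gamma\cup\{A\}$ by a chain of components that all occur in the
deduction.
\end{lemma}
\begin{proof}
Let $\Psi$ be the set of formulas so reached. Suppose that a
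subdeduction has its open assumptions in $\Psi$, and is neutral or has
its conclusion in $\Psi$. Then all its formulas are in $\Psi$, by
induction. Indeed, the premises and discharged assumptions of an
introduction are components of its conclusion. The conclusion and minor
premise of a simple elimination, and the assumptions discharged by a
general one, are components of the major premise. The minor premises of
a general elimination equal its conclusion.
\end{proof}

We now put the paradox to use. Let
\[
\rho=\set x{x\in x\imp\bot},\qquad R=(\rho\in\rho),\qquad
u=\set xR,\qquad \delta=\fold(\lambda h.\,h\,\unf\,h).
\]
Then $\delta$ is a closed normal deduction of $R$.

\begin{lemma}[The paradoxical set]\label{lem:u}
Every formula $t\in u$ has a closed normal deduction. Every neutral
deduction of $t\in u$ extends to a neutral deduction of $\bot$.
\end{lemma}
\begin{proof}
Take $\fold\delta$ and $D\,\unf\,\unf\,\delta$, respectively.
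\end{proof}

\begin{definition}[Templates]
An occurrence of a proper subterm in an abstraction $t$ is \emph{free}
if none of its free variables is bound in $t$ above it. Let
$s_1,\dots,s_n$ be the maximal free occurrences, from left to right.
Replacing them by distinct new variables $z_1,\dots,z_n$ gives the
\emph{template} $f$ of $t$. We identify templates that differ in the
names of the $z_i$, and write $f(\vec s)$ for $f[\vec s/\vec z]$.
\end{definition}

\begin{lemma}[Unique decomposition]\label{lem:free}
Every term is, in exactly one way, a first-order term built from
variables with templates as function symbols. Substitution is
first-order substitution.
\end{lemma}
\begin{proof}
Existence follows by induction on size. In a template $f$, each proper
subterm other than the $z_i$ contains a variable bound above it, and
this remains true in $f(\vec s)$. Hence, for any $\vec s$, the maximal
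free occurrences in $f(\vec s)$ are the displayed $s_i$. This gives
uniqueness. Finally $f(\vec s)\theta=f(\vec s\theta)$, because $f$ has
no free variables besides $\vec z$.
\end{proof}

Until the end of Section~\ref{sec:universal} we fix $\Gamma$ and $A$,
and call their free variables \emph{parameters}. Let $\TS$ be the set of
templates of the abstractions occurring, at any depth, in $\Gamma$, $A$
or $u$. An \emph{$\TS$-term} is a first-order term over $\TS$. By
induction on size, every term occurring in $\Gamma$, $A$ or $u$ is an
$\TS$-term. So is every term occurring in some $f\in\TS$, since an
instance of it occurs in $\Gamma$, $A$ or $u$.

\begin{theorem}[Elimination of foreign sets]\label{thm:foreign}
If $\Gamma\vdash A$, then $A$ has a normal deduction from $\Gamma$ that
contains only $\TS$-terms.
\end{theorem}
\begin{proof}
Put $x^\circ=x$. Put $f(\vec s)^\circ=f(\vec s^{\,\circ})$ if $f\in\TS$,
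and $f(\vec s)^\circ=u$ otherwise. Extend this to formulas by
$(s\in t)^\circ=(s^\circ\in t^\circ)$, commuting with connectives and
quantifiers. The map fixes $\TS$-terms and creates no free variables.
Since $u$ is closed, $(B\theta)^\circ=B^\circ\theta^\circ$ for every
substitution $\theta$. Hence it preserves all logical inferences. It
also preserves $\s{fold}$ and $\unf$ on $t\in f(\vec s)$ when
$f=\set xB\in\TS$, because then $B^\circ=B$.

By simultaneous induction we turn a normal deduction of $C$ from
$\Delta$ into a normal deduction of $C^\circ$ from $\Delta^\circ$, and a
neutral one into a neutral deduction of either $C^\circ$ or $\bot$.
Assumptions and introductions are translated directly, except that a
$\s{fold}$ on a template outside $\TS$ is replaced by the closed
deduction of Lemma~\ref{lem:u}.

For an elimination, translate the neutral major premise first. If this
gives the alternative $\bot$, keep that deduction and drop the
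elimination. Otherwise apply the translated elimination, except that an
$\unf$ on a template outside $\TS$ is replaced by the neutral deduction
of $\bot$ from Lemma~\ref{lem:u}. When a normal deduction of $C^\circ$
is required and we have obtained $\bot$, append $\s{abort}$. Finally,
$\Gamma^\circ=\Gamma$ and $A^\circ=A$.
\end{proof}

\begin{definition}[Schemes]
Let $\Phi$ consist of $A$, the formulas of $\Gamma$ and the bodies of
the templates in $\TS$, closed under immediate subformulas. Quantifiers
are stripped without instantiation, and all variables so freed are
distinct from the parameters. The \emph{schemes} are these inferences:
\begin{enumerate}
\item the logical introductions and eliminations with principal formula
in $\Phi$, where a witness term is a new variable, and the conclusion of
a general elimination is any member of $\Phi$ with its non-parameter
variables renamed apart;
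\item $\s{fold}$ and $\unf$ between $B$ and $x\in f$, for each
$f=\set xB\in\TS$;
\item the use of an assumption of $\Gamma$, as an inference without
premises.
\end{enumerate}
The \emph{schematic variables} $\vec x$ of a scheme are its free
variables other than the parameters and its eigenvariable.

A normal deduction of $A$ from $\Gamma$ is \emph{regular} if each
inference is labelled with a scheme and with $\TS$-terms $\vec t$, and
is the instance $[\vec t/\vec x]$ of that scheme. The variables of
$\vec t$ must be parameters or eigenvariables in whose scope the
inference lies.
\end{definition}

\begin{lemma}[Regular deductions]\label{lem:regular}
The schemes can be listed in polynomial time. If $\Gamma\vdash A$, then
there is a regular deduction.
\end{lemma}
\begin{proof}
The sets $\TS$ and $\Phi$ have polynomial size, which gives the first
claim. Take the deduction of Theorem~\ref{thm:foreign}, and substitute
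$u$ for its free variables other than the parameters. Consider the
formulas obtained from members of $\Phi$ by substituting $\TS$-terms for
non-parameter variables. A component of such a formula is again one,
provided it contains only $\TS$-terms. By Lemma~\ref{lem:comp} all
formulas of the deduction are of this kind, so each inference is an
instance of a scheme.
\end{proof}

\section{The Universal Deduction}\label{sec:universal}

\subsection{The Auxiliary System \J}

For a formula $B$ let $[B]=\set wB$, with $w$ not free in $B$. Then
$[B]\theta=[B\theta]$, and $\rho\in[B]$ unfolds to $B$.

We give all schemes one format. A scheme $\nu$ has a conclusion $G$ and
premises $G_1,\dots,G_l$. The $i$-th premise binds one eigenvariable $y$
and discharges one assumption $K_i$. Where the rule has no eigenvariable
we add an unused one. Where it discharges nothing we add an unused
\emph{dummy} assumption $K_i=R$. Let $\TS^+$ be $\TS$ together with the
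templates of $[A]$ and of all the $[G]$, $[G_i]$ and $[K_i]$.

\begin{definition}[The system \J]
\J\ has the rules of \FPST\ for $\imp$, $\forall$ and $\in$, with no
legality condition. It has a new unary predicate $T$ and new function
symbols $f_1,\dots,f_m$: one for each template in $\TS^+$, and a nullary
one for each parameter. No rule unfolds the new symbols. For a formula
$B$ of \FPST, we read $[B]$ inside \J\ as a first-order term, by
Lemma~\ref{lem:free}. For each scheme $\nu$ we fix an assumption
\[
c_\nu:\ \forall\vec x.\,(\forall y.\,T[K_1]\imp T[G_1])\imp\dots\imp
(\forall y.\,T[K_l]\imp T[G_l])\imp T[G].
\]
\end{definition}

The \emph{erasure} $|D|$ of a \J-deduction is the untyped $\lambda$-term
obtained by forgetting the rules for $\forall$ and $\in$. Subdeductions
of a regular deduction also have untyped \emph{codes}. A discharged
assumption $k$ has code $k$. An instance of $\nu$ with subdeductions
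$\pi_i$, discharging $k_i$, has code
\[
c_\nu\,(\lambda k_1.\s{code}(\pi_1))\cdots(\lambda k_l.\s{code}(\pi_l)).
\]

It is convenient to program in \J\ \emph{\`a la} Curry. Let $\equiv$ be
the equivalence on formulas generated by unfolding an atom that is not
inside a term. We write $M:B$ if the untyped term $M$ receives type $B$
by the rules for $\imp$, silent rules for $\forall$, and silent
conversion along $\equiv$.

\begin{lemma}[Decoration]\label{lem:curry}
From a derivation of $M:B$, with its conversions spelled out, one
computes in polynomial time a \J-deduction $D$ of $B$, from the same
assumptions, with $|D|=_{\beta\eta}M$.
\end{lemma}
\begin{proof}
A single unfolding is mediated in both directions by coercions whose
erasures are $\beta\eta$-equal to $I=\lambda h.h$. At the atom take
$\lambda h.\,h\,\unf$ and $\lambda h.\,\fold h$. Pass through $\imp$ by
$\lambda g\,h.\,D_2\,(g\,(D_1\,h))$, and through $\forall$ by
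$\lambda g.\Lambda x.\,D_1\,(g\,x)$.
\end{proof}

We write $P\,t$ for $t\in P$, and use a variable $X$ as an abbreviation
for the formula $X\in X$. Up to $\equiv$, a quantified $P$ or $X$ that
occurs only in this way, outside terms, can be instantiated by any
predicate or formula. For $W=\set XB$, the formula $\mu X.B=(W\in W)$
unfolds to $B$ with $\mu X.B$ in place of $X$. So we have recursive
types. In particular $\Omega=(\lambda h.hh)(\lambda h.hh)$ has every
type $B$, by way of $\mu X.(X\imp B)$. We use $\Omega$ to fill branches
that will not be taken. As usual, put
$B\times C=\forall X.(B\imp C\imp X)\imp X$ and
$\pr MN=\lambda g.\,g\,M\,N$, with projections $\s{fst}$ and $\s{snd}$.

\subsection{An Interpreter for Regular Deductions}

In this subsection, equality of untyped terms is $\beta$-equality. We
first represent first-order terms by data. The set $V$ below stands for
the eigenvariables in scope, and $n$ is the arity of $f_i$.
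\[
\begin{array}{rcl}
x\doteq x'&=&\forall P.\,P\,x\imp P\,x',\\
\s{Eq}_V&=&\forall x.\,V\,x\imp\forall x'.\,V\,x'\imp x\doteq x',\\
\s{Cl}_i&=&\forall\vec z.\,P\,z_1\imp\dots\imp P\,z_n\imp P\,f_i(\vec z),\\
\s{Rep}_V(x)&=&\forall P.\,(\forall z.\,V\,z\imp P\,z)\imp
\s{Cl}_1\imp\dots\imp\s{Cl}_m\imp P\,x,\\
V^y&=&\set z{\forall P.\,P\,y\imp(\forall w.\,V\,w\imp P\,w)\imp P\,z}.
\end{array}
\]
For $j:V\,x$, $r:\s{Rep}_V(x)$, $q:\s{Eq}_V$ and
$r_1:\s{Rep}_V(z_1),\dots,r_n:\s{Rep}_V(z_n)$, define
\[
\begin{array}{rcll}
\s{var}\,j&=&\lambda v\,\vec g.\,v\,j&:\ \s{Rep}_V(x),\\
\s{con}_i\,\vec r&=&\lambda v\,\vec g.\,g_i\,(r_1\,v\,\vec g)\cdots(r_n\,v\,\vec g)
&:\ \s{Rep}_V(f_i(\vec z)),\\
0&=&\lambda b\,b'.\,b&:\ V^y\,y,\\
\s{suc}\,j&=&\lambda b\,b'.\,b'\,j&:\ V^y\,x,\\
\s{up}\,r&=&\lambda v.\,r\,(\lambda j.\,v\,(\s{suc}\,j))&:\ \s{Rep}_{V^y}(x),\\
\s{ext}\,q&=&\lambda j\,j'.\,j\,(j'\,I\,\Omega)\,(\lambda j''.\,j'\,\Omega\,(q\,j''))
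&:\ \s{Eq}_{V^y}.
\end{array}
\]
In the last line, $j:V^y\,x$ is used at the predicate
$\cdot\doteq x'$. The two occurrences of $j':V^y\,x'$ are used at
$y\doteq\cdot$ and at $w\doteq\cdot$, where $j'':V\,w$. We have
\begin{equation}\label{eq:ext}
\s{ext}\,q\,0\,0=I,\qquad
\s{ext}\,q\,(\s{suc}\,j)\,(\s{suc}\,j)=q\,j\,j.
\end{equation}

Let $Y=y_0,y_1,\dots$ be a finite list of variables, and $t$ a
first-order term over $Y$. We obtain $\s{rep}_Y(t)$ from $t$ by
replacing each $f_i$ by $\s{con}_i$ and each $y_d$ by
$\s{var}(\s{suc}^d\,0)$. By induction on $t$, for a new variable $y$,
\begin{equation}\label{eq:up}
\s{up}(\s{rep}_Y(t))=\s{rep}_{y,Y}(t).
\end{equation}
Say that $q$ \emph{suits} $Y$ if
$q\,(\s{suc}^d\,0)\,(\s{suc}^d\,0)=I$ for all $d<|Y|$.

\begin{lemma}[Cast]\label{lem:cast}
There is a term
$\s{cast}:\s{Eq}_V\imp\s{Rep}_V(x)\imp\s{Rep}_V(x')\imp x\doteq x'$
such that $\s{cast}\,q\,\s{rep}_Y(t)\,\s{rep}_Y(t)=I$ whenever $q$
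suits $Y$.
\end{lemma}
\begin{proof}
We first define case analysis:
\[
\begin{array}{rcl}
\s{case}\,r\,b_0\cdots b_m&=&
\s{snd}\,\big(r\,(\lambda j.\pr{\s{var}\,j}{b_0\,j})\,M_1\cdots M_m\big),\\
M_i&=&\lambda\vec p.\,\pr{\s{con}_i\,(\s{fst}\,p_1)\cdots(\s{fst}\,p_n)}
{\ b_i\,(\s{fst}\,p_1)\cdots(\s{fst}\,p_n)}.
\end{array}
\]
Suppose that $r:\s{Rep}_V(x)$, that $b_0:\forall z.\,V\,z\imp P\,z$, and
that
\[
b_i:\forall\vec z.\,\s{Rep}_V(z_1)\imp\dots\imp\s{Rep}_V(z_n)\imp P\,f_i(\vec z).
\]
Using $r$ at the predicate $\s{Rep}_V(\cdot)\times P(\cdot)$, we get
$\s{case}\,r\,\vec b:P\,x$. If $r=\s{rep}_Y(t)$, the first component of
the computed pair equals $r$, by induction on $t$. So on representations
$\s{case}\,(\s{var}\,j)\,\vec b=b_0\,j$ and
$\s{case}\,(\s{con}_i\,\vec r)\,\vec b=b_i\,\vec r$. Now put
\[
\begin{array}{rcl}
\s{cast}\,q\,r&=&r\,(\lambda j\,r'.\,\s{case}\,r'\,(q\,j)\,\Omega\cdots\Omega)\,N_1\cdots N_m,\\
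N_i&=&\lambda\vec g\,r'.\,\s{case}\,r'\,\Omega\cdots\Omega\,
\big(\lambda\vec r\,p.\,g_n\,r_n\,(\cdots(g_1\,r_1\,p))\big)\,\Omega\cdots\Omega,
\end{array}
\]
where the displayed branch of $N_i$ is in the position of $b_i$. Here
$r$ is used at the predicate
$\forall x'.\,\s{Rep}_V(x')\imp\cdot\doteq x'$. In $N_i$, the term $r'$
is used at $f_i(\vec z)\doteq\cdot$, and each $g_d\,r_d:z_d\doteq z'_d$
rewrites the $d$-th argument of $f_i$. The equation follows by induction
on $t$. For a variable we get $q\,j\,j=I$, and for $f_i(\vec t)$ we get
$\lambda p.\,I(\cdots(I\,p))=I$.
\end{proof}

A \emph{cell} packs a represented term $x$ with a proof of $T(x)$. A
\emph{tactic} computes a cell from an environment:
\[
\begin{array}{rcl}
\s{Cell}_V&=&\forall X.\,(\forall x.\,\s{Rep}_V(x)\imp T(x)\imp X)\imp X,\\
\s{Tac}&\equiv&\forall V.\,\s{Eq}_V\imp\s{Cell}_V\imp(\s{Tac}\imp\s{Cell}_V)\imp\s{Cell}_V.
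\end{array}
\]
Thus $\s{Tac}$ is a closed recursive type, and cells are built as pairs
$\pr rp$. An \emph{environment} is a sequence $E=q\,\kappa\,b$ of three
arguments for a tactic. The cell $\kappa$ is its most recent entry, and
$b$ runs a tactic on the older entries.

\begin{definition}[Generators]
Write $\s{open}\ \vec\tau\ \s{in}\ M$ for
$\tau_1\,E\,(\lambda r_1\,p_1.\cdots\tau_n\,E\,(\lambda r_n\,p_n.\,M))$.
For a formula $B$ of a scheme, obtain $\widehat B$ from the first-order
term $[B]$ by replacing each $f_i$ by $\s{con}_i$ and each schematic
$x_d$ by $r_d$. Obtain $\widehat B^{+}$ in the same way, but replacing
$x_d$ by $\s{up}\,r_d$ and $y$ by $\s{var}\,0$. With $E=q\,\kappa\,b$,
the \emph{generators} are
\[
\begin{array}{rcl}
\s{top}&=&\lambda q\,\kappa\,b.\,\kappa,\\
\s{pop}&=&\lambda\tau\,q\,\kappa\,b.\,b\,\tau,\\
\s{fun}_i&=&\lambda\vec\tau\,q\,\kappa\,b.\ \s{open}\ \vec\tau\ \s{in}\
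\pr{\s{con}_i\,\vec r}{\Omega},\\
\s{rule}_\nu&=&\lambda\vec\tau\,\tau'_1\cdots\tau'_l\,q\,\kappa\,b.\
\s{open}\ \vec\tau\ \s{in}\ \pr{\widehat G}{\,c_\nu\,L_1\cdots L_l}.
\end{array}
\]
There is one $\tau_d$ for each argument of $f_i$, or for each schematic
variable of $\nu$, and
\[
\begin{array}{rcl}
L_i&=&\lambda k.\,\tau'_i\,E''_i\,
(\lambda r\,p.\,\s{cast}\,(\s{ext}\,q)\,r\,\widehat G_i^{+}\,p),\\
E'&=&(\s{ext}\,q)\ \ \pr{\s{var}\,0}{\Omega}\ \
(\lambda\tau.\,\tau\,E\,(\lambda r\,p.\pr{\s{up}\,r}{p})),\\
E''_i&=&(\s{ext}\,q)\ \ \pr{\widehat K_i^{+}}{k}\ \ (\lambda\tau.\,\tau\,E').
\end{array}
\]
\end{definition}

Each generator has a type $\s{Tac}\imp\dots\imp\s{Tac}$. We check this
for $\s{rule}_\nu$. Opening the cells introduces the variables $\vec x$,
with $r_d:\s{Rep}_V(x_d)$. For a new $y$ and $k:T[K_i]$, both $E'$ and
$E''_i$ are environments over $V^y$, and
$\widehat G_i^{+}:\s{Rep}_{V^y}([G_i])$. The cast turns $p:T(x)$ into a
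proof of $T[G_i]$. So $L_i:\forall y.\,T[K_i]\imp T[G_i]$, as $c_\nu$
requires.

A \emph{script} is a term of type $\s{Tac}$ built by applying generators
to scripts. A \emph{scope} $\Xi$ is a list of eigenvariables and
assumptions, most recent first. Let $Y$ be its sublist of variables. The
cell of an entry $y$ is $\pr{\s{rep}_Y(y)}\Omega$, and that of an entry
$k:K$ is $\pr{\s{rep}_Y([K])}k$. We say that $E=q\,\kappa\,b$
\emph{fits} $\Xi$ if $q$ suits $Y$ and, for each $d<|\Xi|$, the term
$(\s{pop}^d\,\s{top})\,E$ equals the cell of entry number $d$.

\begin{lemma}[Correctness of the interpreter]\label{lem:script}
Let $\pi$ be a subdeduction of a regular deduction, with conclusion $C$.
Let $\Xi$ list the eigenvariables and discharged assumptions, including
the unused ones, in whose scope it lies. There is a script $\tau_\pi$
such that
$\tau_\pi\,E=\pr{\s{rep}_Y([C])}{\s{code}(\pi)}$ whenever $E$ fits
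$\Xi$. The script can be computed from $\pi$ and $\Xi$.
\end{lemma}
\begin{proof}
Each $\TS$-term $t$ over $Y$ and the parameters has a script $\tau_t$
with $\tau_t\,E=\pr{\s{rep}_Y(t)}\Omega$. Use $\s{pop}^d\,\s{top}$ for
variables and $\s{fun}_i$ for $f_i$.

We argue by induction on $\pi$. For an assumption in $\Xi$, use
$\s{pop}^d\,\s{top}$. Otherwise $\pi$ ends with an instance
$\theta=[\vec t/\vec x]$ of a scheme $\nu$, and we take
\[
\tau_\pi=\s{rule}_\nu\,\tau_{t_1}\cdots\tau_{t_n}\,\tau_{\pi_1}\cdots\tau_{\pi_l}.
\]
Opening the cells sets $r_d=\s{rep}_Y(t_d)$, so that
$\widehat G=\s{rep}_Y([G\theta])$. By \eqref{eq:ext} and \eqref{eq:up},
$E'$ fits $(y,\Xi)$ and $E''_i$ fits $(k{:}K_i\theta,\,y,\,\Xi)$. The
induction hypothesis gives
\[
\tau_{\pi_i}\,E''_i=\pr{\s{rep}_{y,Y}([G_i\theta])}{\s{code}(\pi_i)}.
\]
Its first component equals $\widehat G_i^{+}$, by Lemma~\ref{lem:free}
and \eqref{eq:up}. So the cast equals $I$ by Lemma~\ref{lem:cast}, and
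$L_i=\lambda k.\,\s{code}(\pi_i)$.
\end{proof}

\begin{theorem}[Search]\label{thm:search}
From $\Gamma$ and $A$ one computes in polynomial time a \J-deduction
$D_0$ of $T[A]$ from the assumptions $c_\nu$ with the following
property. If $\Gamma\vdash A$, then $|D_0|=_{\beta\eta}\s{code}(\pi)$
for some regular deduction $\pi$.
\end{theorem}
\begin{proof}
Let $\vec\gamma$ list the generators. Consider the following partial
computable function. Given a word $w$ coding a sequent, search for a
regular deduction $\pi$. Write $\tau_\pi$ as $N[\vec\gamma/\vec z]$,
where $N$ is an applicative term in the variables $\vec z$, and return
$\lambda\vec z.N$. Partial computable functions are $\lambda$-definable,
and Kleene's enumerator sends the numeral of any closed term to that
term, up to $\beta$-equality \cite[Chapter~8]{Barendregt}. So there is a
closed term $\s{search}$, independent of the sequent, such that
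$\s{search}\,\underline w=\lambda\vec z.N$ whenever the function is
defined. Here $\underline w$ is the Church list of the bits of $w$.

To type this computation, take $U\equiv(U\imp U)\times\s{Tac}$ and put
\[
z^U=z,\qquad(\lambda z.M)^U=\pr{\lambda z.M^U}\Omega,\qquad
(M\,M')^U=\s{fst}\,M^U\,M'^U.
\]
This translation preserves $\beta$-equality, and $M^U:U$ if all free
variables have type $U$. For a generator $\gamma$ with $n$ tactic
arguments let
\[
\bar\gamma=\langle\lambda z_1.\cdots\langle\lambda z_n.\,
\pr\Omega{\gamma\,(\s{snd}\,z_1)\cdots(\s{snd}\,z_n)},\Omega\rangle\cdots,\Omega\rangle\ :\ U.
\]
By induction on $N$, we have
$\s{snd}\,(N^U[\vec{\bar\gamma}/\vec z])=N[\vec\gamma/\vec z]$. Now let
$w$ code our sequent, and put
\[
\begin{array}{rcll}
\tau&=&\s{snd}\,\big((\s{search}\,\underline w\,\vec z)^U[\vec{\bar\gamma}/\vec z]\big)&:\ \s{Tac},\\
M_0&=&\tau\,\Omega\,\Omega\,\Omega\,
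(\lambda r\,p.\,\s{cast}\,\Omega\,r\,\s{rep}_\emptyset([A])\,p)&:\ T[A],
\end{array}
\]
with $V$ instantiated by any closed term. If $\Gamma\vdash A$, the
search succeeds by Lemma~\ref{lem:regular}, and $\tau=\tau_\pi$. The
environment $\Omega\,\Omega\,\Omega$ fits the empty scope. So
$M_0=\s{code}(\pi)$, by Lemmas~\ref{lem:script} and~\ref{lem:cast}.

There are polynomially many generators. Our abbreviations are nested to
bounded depth, except in $\s{rep}$, $\widehat B$, $\widehat B^+$,
$\s{open}$, $\bar\gamma$ and $(\cdot)^U$, whose recursive definitions
duplicate no subterm. All types in the typings given above have
polynomial size, and each conversion unfolds polynomially many atoms.
Hence the derivation of $M_0:T[A]$ can be written in polynomial time,
and Lemma~\ref{lem:curry} yields $D_0$.
\end{proof}

\subsection{Freezing}

It remains to return to \FPST\ and to obtain strong normalization. Let
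\[
\s{Id}=\forall z.\,\rho\in z\imp\rho\in z,\qquad
\s{id}=\Lambda z.\lambda h.h .
\]
We reserve the letter $a$ for assumptions of $\s{Id}$. For
quasi-deductions $D'$ of $\s{Id}$ and $D$ of $B$, put
\[
D'\bullet D=D'\,[B]\,(\fold D)\,\unf .
\]
This is again a quasi-deduction of $B$. If $D$ is normal then
$a\bullet D$ is neutral, so $a$ blocks any redex that $D$ could form.
The block is released by $\s{id}\bullet D\hd D$.

Translate the expressions of \J\ into \FPST\ by
\[
T(t)^*=(\rho\in t^*),\qquad (B\imp C)^*=(\s{Id}\imp B^*)\imp C^*,
\]
commuting with $\forall$, $\in$ and abstraction, and replacing each
$f_i$ by the template or parameter it stands for. This commutes with
substitution, and $(T[B])^*=(\rho\in[B])$.

\begin{definition}[Frozen copies]
The relation $D\lhd F$, between \J-deductions and quasi-deductions of
\FPST, is generated by these clauses:
\begin{enumerate}
\item $h\lhd(a\bullet h)\,a$.
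\item If $D\lhd F$, then $\lambda h.D\lhd\lambda h.F$,
$\Lambda x.D\lhd\Lambda x.F$ and $\fold D\lhd\fold F$.
\item If $D\lhd F$ and $e'$ is a copy of $e$, then
$D\,e\lhd(a\bullet F)\,e'$. The \emph{copy} of $t$ is $t^*$, that of
$\unf$ is $\unf$, and the copies of an argument $D'$ are the
$\lambda a.F'$ with $D'\lhd F'$.
\item If $D\lhd F$, then $D\lhd(a\bullet\lambda a.F)\,a$.
\end{enumerate}
Let $D^\natural$ be the unique $F$ obtained without clause 4.
\end{definition}

If $D$ deduces $B$ from assumptions $h:C$, then $F$ deduces $B^*$ from
$a:\s{Id}$ and the assumptions $h:\s{Id}\imp C^*$. A \emph{normal
substitution} $\sigma$ replaces these $h$ by normal deductions in which
$a$ is not free. We write $F^\sigma$ for $F\sigma[\s{id}/a]$.

\begin{lemma}[Simulation]\label{lem:sim}
Let $D\lhd F$ and let $\sigma$ be a normal substitution.
\begin{enumerate}
\item $F\sigma$ is normal.
\item $D[t/x]\lhd F[t^*/x]$. If $D'\lhd F'$, then
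$D[D'/h]\lhd F[\lambda a.F'/h]$.
\item If $D$ reduces by unrestricted head steps to $h\,e_1\cdots e_n$,
then $F^\sigma\hd\sigma(h)\,\s{id}\,(e'_1\sigma)\cdots(e'_n\sigma)$ for
some copies $e'_i$ of the $e_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every sequence of eliminations in $F$ is headed by $a$, and every other
assumption occurs only as the premise of a $\s{fold}$. This gives (1).
Item (2) follows by induction on $D\lhd F$, using clause 4 when $D=h$.

We prove (3) more generally for $D\,\vec d$ and
$F^\sigma\,(\vec d'\sigma)$, where $\vec d'$ are copies of the
eliminations $\vec d$. The induction is on the number of head steps, and
then on the derivation of $D\lhd F$. In clause 1,
$F^\sigma\hd\sigma(h)\,\s{id}$ and we are done. In clause 3, we release
the block and move $e$ into $\vec d$. In clause 4, we use
$(\s{id}\bullet\lambda a.F\sigma)\,\s{id}\hd F^\sigma$. In clause 2, $D$
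forms a redex with the first member of $\vec d$, and we contract it on
both sides. On the frozen side the argument, if it is a deduction, is
normal by (1), so the step belongs to $\hd$. The contracta are related
by (2).
\end{proof}

We now implement each assumption $c_\nu$ by the inference $\nu$ itself.
For its $i$-th premise take \J-assumptions
$p_i:\forall y.\,T[K_i]\imp T[G_i]$ and $k_i:T[K_i]$. Let $k'_i$ be the
assumption of $K_i$ that $\nu$ discharges, or the closed deduction
$\delta$ if $K_i$ is a dummy. Put
\[
Q_i=(p_i\,y\,k_i)^\natural[\lambda a.\fold k'_i/k_i]\ \unf,\qquad
\sigma_0(c_\nu)=\lambda a.\Lambda\vec x.\lambda p_1\cdots p_l.\,
\fold\nu(Q_1,\dots,Q_l).
\]
Each $Q_i$ is a neutral deduction of $G_i$, and $y$ is not free in the
types of $a$ and $p_i$. So $\sigma_0(c_\nu)$ is a normal deduction, from
$\Gamma$, of $\s{Id}\imp C^*$, where $C$ is the type of $c_\nu$.

\begin{lemma}[Strong normalization]\label{lem:thaw}
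Let $\pi$ be a subdeduction of a regular deduction. Let $D$ be a
\J-deduction of an atom $T(t)$, from the $c_\nu$ and assumptions of the
form $k:T(s)$, with $|D|=_{\beta\eta}\s{code}(\pi)$. Let $D\lhd F$. Let
$\sigma$ be a normal substitution which extends $\sigma_0$ and sends
each $k$ free in $\s{code}(\pi)$ to $\lambda a.\fold k'$, for an
assumption $k'$. Then $H=F^\sigma\,\unf$ is SN. If $\pi$ is neutral,
then $H\hd h\,\vec e$ for an assumption $h$ and simple eliminations
$\vec e$ whose deductions are SN.
\end{lemma}
\begin{proof}
We use induction on $\pi$. A term with a $\beta\eta$-normal form has a
$\beta$-normal form \cite[Section~15.1]{Barendregt}, so the head
reduction of $|D|$ terminates. A head step of $D$ either is a head step
of $|D|$, or leaves $|D|$ unchanged and decreases the number of lines.
So the head reduction of $D$ terminates too. Since $T(t)$ has no
introduction rule, the result is some $k$ or some
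$c_\nu\,\vec t\,D_1\cdots D_l$. By the Church-Rosser property of
$\beta\eta$, its erasure has the same head as $\s{code}(\pi)$, and
$\beta\eta$-equal arguments.

In the first case, Lemma~\ref{lem:sim}(3) gives
$H\hd(\lambda a.\fold k')\,\s{id}\,\unf\hd k'$.

In the second case, $\pi$ ends with an instance of $\nu$, and
$|D_i\,y\,k_i|=_{\beta\eta}\s{code}(\pi_i)$. By Lemma~\ref{lem:sim},
there are $F_i$ with $D_i\lhd F_i$ and
\[
H\ \hd\ \sigma_0(c_\nu)\,\s{id}\,\vec t^{\,*}\,
(\lambda a.F_1\sigma)\cdots(\lambda a.F_l\sigma)\,\unf
\ \hd\ \nu(H_1,\dots,H_l).
\]
The second reduction belongs to $\hd$ because all arguments are normal.
Here $H_i=(F'_i)^{\sigma_i}\,\unf$, where $\sigma_i$ extends $\sigma$ by
$k_i\mapsto\lambda a.\fold k'_i$, and
\[
F'_i=(p_i\,y\,k_i)^\natural[\vec t^{\,*}/\vec x][\lambda a.F_i/p_i].
\]
By Lemma~\ref{lem:sim}(2), $D_i\,y\,k_i\lhd F'_i$. A dummy $k_i$ is not
free in $\s{code}(\pi_i)$. So the induction hypothesis applies to every
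$H_i$.

If $\nu$ is an introduction, $\nu(\vec H)$ is SN. If $\nu$ is an
assumption of $\Gamma$, then $\nu(\vec H)$ is that assumption. If $\nu$
is an elimination, its major premise $\pi_1$ is neutral, so
$\nu(\vec H)=H_1\,e\hd h\,\vec e\,e$. The deductions in $e$ are the
remaining $H_i$, and $e$ is simple when $\pi$ is neutral. In each case
Lemma~\ref{lem:sn} finishes the proof.
\end{proof}

\begin{theorem}[Universal deduction]\label{thm:main}
From any finite $\Gamma$ and any $A$ one computes in polynomial time a
quasi-deduction $\UD(\Gamma,A)$ of $A$ from $\Gamma$, in intuitionistic
\FPST, such that the following are equivalent:
\begin{enumerate}
\item $\Gamma\vdash A$;
\item $\UD(\Gamma,A)$ is normalizable;
\item $\UD(\Gamma,A)$ is strongly normalizing.
\end{enumerate}
It uses the rules for $\&$, $\vee$ or $\exists$ only if that symbol
occurs in $\Gamma$ or $A$.
\end{theorem}
\begin{proof}
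With $D_0$ from Theorem~\ref{thm:search}, put
\[
\UD(\Gamma,A)=(\lambda h.h)\,\big((D_0^\natural)^{\sigma_0}\,\unf\big).
\]
The translations $*$ and $\natural$ and the substitutions take
polynomial time. Rules for $\&$, $\vee$ and $\exists$ enter only through
the schemes. Theorem~\ref{thm:search} and Lemmas~\ref{lem:thaw}
and~\ref{lem:sn} show that (1) implies (3). Clearly (3) implies (2), and
(2) implies (1) by the definition of provability.
\end{proof}

The outer identity only serves to make the last rule a modus ponens,
which we use in Section~\ref{sec:cases}.

\section{Lower Bounds}\label{sec:lower}

Call a term or formula \emph{implicational} if it is built from
variables by $\imp$, $\in$ and abstraction alone. The Fixpoint Theorem
of \cite{HLMS15} uses quantifiers and equality to take pairs apart. We
first show how to compute without them.

\begin{theorem}[Implicational representation]\label{thm:rep}
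There are implicational terms $\overline w$, for binary words $w$,
computable in polynomial time, with the following property. For every
recursively enumerable set $\mathcal X$ of words there is an
implicational term $\Lambda_{\mathcal X}$ such that
$\vdash\overline w\in\Lambda_{\mathcal X}$ if and only if
$w\in\mathcal X$.
\end{theorem}
\begin{proof}
All expressions in this proof are implicational. Fix a variable $v$, let
$o$ be the atom $v\in v$, and write ${\sim}B$ for $B\imp o$. We define
\emph{true} and \emph{false} formulas inductively. The atom $o$ is
false. A formula $t\in\set xB$ has the value of its unfolding. The
formula $B\imp C$ is true if $B$ is false or $C$ is true, and is false
if $B$ is true and $C$ is false. By induction, no formula has both
values.

\emph{Conditionals.} Put
$\s{if}(B,C,C')=(B\imp{\sim}C)\imp{\sim}({\sim}B\imp{\sim}C')$. Let
$\Rightarrow$ be the transitive closure of the following steps:
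\[
\begin{array}{ll}
t\in\set xB\ \Rightarrow\ B[t/x],\\
B\imp C\ \Rightarrow\ C&\text{if $B$ is true},\\
\s{if}(B,C,C')\ \Rightarrow\ C&\text{if $B$ is true and }\vdash B,\\
\s{if}(B,C,C')\ \Rightarrow\ C'&\text{if $B$ is false and }\vdash{\sim}B.
\end{array}
\]
A closed normal deduction $D$ of a right side gives one of the left
side. In the four cases take $\fold D$, $\lambda h.D$,
$\lambda g\,g'.\,g\,D'\,D$ and $\lambda g\,g'.\,g'\,D'\,D$, where $D'$
is a closed normal deduction of $B$ or of ${\sim}B$.

\emph{Pairs.} Define
\[
\begin{array}{c}
\mathbf 0=\set xo,\qquad\mathbf 1=\set x{o\imp o},\qquad
s^\uparrow=\set y{s\in y},\\[1mm]
\pp{s_1}{s_2}=\set z{\s{if}(\mathbf 0\in z,\ s_1^\uparrow\in z,\ s_2^\uparrow\in z)},\\[1mm]
\s{ask}_1(t)=\set y{\mathbf 1\in y\imp t\in y},\qquad
\s{ask}_2(t)=\set y{t\in y}.
\end{array}
\]
The tests $\mathbf 0\in\mathbf 1$ and $\mathbf 0\in\s{ask}_1(t)$ are
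true, with deductions $\fold\lambda h.h$ and
$\fold\lambda h.\fold(h\,\unf)$. The tests $\mathbf 0\in\mathbf 0$ and
$\mathbf 0\in\s{ask}_2(t)$ are false, and their $\sim$-negations have
deductions $\lambda h.\,h\,\unf$ and $\lambda h.\,h\,\unf\,\unf$. Also
$\mathbf 1\in s^\uparrow$ is true. Hence, for $t=\set xB$ and $i=1,2$,
\[
\s{ask}_i(t)\in\pp{s_1}{s_2}\ \Rightarrow\ s_i^\uparrow\in\s{ask}_i(t)
\ \Rightarrow\ t\in s_i^\uparrow\ \Rightarrow\ s_i\in t\ \Rightarrow\ B[s_i/x].
\]
So the formula $\s{ask}_i(\set xB)\in s$ binds $x$ to the $i$-th
component of $s$ and continues with $B$. We call it a \emph{selection}.

\emph{Machines.} Code the empty word by $\pp{\mathbf 0}{\mathbf 0}$, and
the word $bw$ by $\pp{\mathbf 1}{\pp{\mathbf b}{\overline w}}$. A pair
contains each component once, so $\overline w$ has linear size. Take a
deterministic machine with finitely many binary stacks that reaches its
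halting state exactly on inputs in $\mathcal X$, and otherwise runs
forever. Let it push on a spare stack at every step, so that no
configuration repeats. Code a configuration $\xi$ as a nested pair
$\overline\xi$ of words, one for the state and one for each stack.

A finite nest of selections, and of conditionals on tests
$\mathbf 0\in x$, can read the state and the top of each stack. Let
$W=\set zB$, where $B$ is such a nest. It first binds $x$ to the first
component of $z$, and then inspects the configuration in the second
component. Its leaves are $o\imp o$ for the halting state, and otherwise
$\pp x{t'}\in x$, where $t'$ rebuilds the next configuration from the
selected pieces. Put $\s{Run}(\xi)=(\pp W{\overline\xi}\in W)$. Then
$\s{Run}(\xi)\Rightarrow\s{Run}(\xi')$ if $\xi'$ is the successor of
$\xi$, and $\s{Run}(\xi)\Rightarrow o\imp o$ if $\xi$ is halting. Let
$\Lambda_{\mathcal X}=\set y{\pp W{t_0}\in W}$, where $t_0$ codes the
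initial configuration with $y$ as its input stack. If $w\in\mathcal X$,
then $\overline w\in\Lambda_{\mathcal X}\Rightarrow o\imp o$, and so
$\vdash\overline w\in\Lambda_{\mathcal X}$.

\emph{The converse.} Let $w\notin\mathcal X$. Consider three
\emph{elementary steps}: unfolding; passing from $B\imp C$ to $C$ when
$B$ is true; and passing from $B\imp C$ to $B$ when $C$ is false. Call
the last a \emph{flip}. The two steps for $\s{if}(B,C,C')$ decompose
into elementary ones, through
\[
B\imp{\sim}C,\ \ {\sim}C,\ \ C\qquad\text{and}\qquad
{\sim}({\sim}B\imp{\sim}C'),\ \ {\sim}B\imp{\sim}C',\ \ {\sim}C',\ \ C'.
\]
So the run gives an infinite chain of elementary steps starting at
$\overline w\in\Lambda_{\mathcal X}$.

If a formula has a value, then the target of any elementary step from it
has a value, by a shorter derivation. Hence no formula in the chain has
a value. A formula without a value admits at most one elementary step.
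A repetition would therefore make the chain eventually periodic, which
is impossible because the formulas $\s{Run}(\xi)$ in it are distinct.

Let $\mathcal T$ contain the true formulas and $\mathcal F$ the false
ones. Add the formulas of the chain to these sets, starting in
$\mathcal F$ and changing sides at each flip. The two sets are disjoint
and closed under unfolding. If $B\imp C$ is in $\mathcal T$, then
$B\in\mathcal F$ or $C\in\mathcal T$. If it is in $\mathcal F$, then
$B\in\mathcal T$ and $C\in\mathcal F$.

By induction on a normal deduction with assumptions in $\mathcal T$, its
conclusion is not in $\mathcal F$, and is in $\mathcal T$ if the
deduction is neutral. Indeed, the major premise of an elimination is in
$\mathcal T$, so the rule is $\unf$ or modus ponens. In the latter case
the minor premise is not in $\mathcal F$. Either way the conclusion is
in $\mathcal T$. An introduction with conclusion in $\mathcal F$ would
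have a subdeduction contradicting the induction hypothesis. So
$\overline w\in\Lambda_{\mathcal X}$ is not provable.
\end{proof}

\begin{theorem}[Non-recursive lower bounds]\label{thm:lower}
Let $\mathcal X$ be recursively enumerable and undecidable, and let
$A_w$ be the implicational formula $\overline w\in\Lambda_{\mathcal X}$.
Every provable $A_w$ has an SN deduction of size polynomial in $|w|$.
However, for every computable function $b$:
\begin{enumerate}
\item some provable $A_w$ has no legal deduction without quantifier
rules that has at most $b(|w|)$ lines;
\item in any proof system with decidable proof checking that proves
exactly the provable $A_w$, some provable $A_w$ has no proof of size at
most $b(|w|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. If (2) failed, exhaustive
search would decide $\mathcal X$.

For (1), take a legal deduction of $A_w$ with at most $n$ lines and no
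quantifier rules. Its reduction substitutes no terms, and so creates no
new formulas. Its normal form thus contains at most $n$ distinct
formulas. By Lemma~\ref{lem:comp}, they lie in the set $\Psi_n$ of
formulas within $n$ component steps of $A_w$. An implicational formula
has at most two components, so $\Psi_n$ is finite and computable. It is
decidable whether $A_w$ has a normal deduction within $\Psi_n$, because
normal and neutral derivability are then defined inductively on the
finitely many pairs $(\Delta,B)$ with $\Delta\cup\{B\}\subseteq\Psi_n$.
If (1) failed, this test with $n=b(|w|)$ would decide $\mathcal X$.
\end{proof}

Even with all the rules, the number of lines in Theorem~\ref{thm:main}
cannot be made sublinear.

\begin{theorem}[Linear lower bound]
There is a constant $c$ such that, for every $n\geq1$, some theorem with
$O(n)$ occurrences of variables and connectives has no legal deduction
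with fewer than $n-c$ lines.
\end{theorem}
\begin{proof}
Let $B_i$ be $x_i\in x_i$. For each of the $n^n$ maps $\iota$ from
$\{1,\dots,n\}$ to itself, the formula
$B_1\imp\dots\imp B_n\imp B_{\iota(1)}\,\&\cdots\&\,B_{\iota(n)}$ has a
unique normal deduction. The \emph{shape} of a proof term is what
remains when formulas and set terms are deleted. These normal deductions
have distinct shapes. Reduction acts on shapes, so legal deductions for
distinct $\iota$ have distinct shapes too. Writing assumptions as de
Bruijn indices, there are at most $(l+c)^{l+1}$ closed shapes with at
most $l$ lines, for a constant $c\ge1$. This is less than $n^n$ if
$l<n-c$.
\end{proof}

\section{Case studies}\label{sec:cases}

\subsection{The $\mathtt{Fitch}$ lock}

The encoding in \cite[Section~4.1]{HLMS15} tests normalizability at
every modus ponens. Call a quasi-deduction \emph{locally legal} if all
its subdeductions ending with that rule are normalizable. A legal
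deduction need not be locally legal, since it may discard a divergent
part. This is why strong normalization matters in
Theorem~\ref{thm:main}.

\begin{corollary}[An explicit witness for adequacy]
$\Gamma\vdash A$ if and only if $\UD(\Gamma,A)$ is locally legal.
\end{corollary}
\begin{proof}
All subdeductions of an SN deduction are SN. Conversely,
$\UD(\Gamma,A)$ itself ends with modus ponens.
\end{proof}

Suppose, then, that the signature of \cite{HLMS15} is completed with the
intuitionistic rules omitted there, with locks that test local legality.
The proof term in the Adequacy Theorem can always be taken to be the
transcription of $\UD(\Gamma,A)$. It has polynomial size provided that
the subscripts of unlocks, which repeat the premises, are shared.

Theorem~\ref{thm:lower} shows what cannot be changed. With only the
rules displayed in that signature, deductions have no computable bound,
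despite the oracle. One could also replace $\mathtt{Fitch}$ by a
decidable test, such as normality, and keep the same theorems. Any such
replacement with decidable proof checking loses every computable bound.

\subsection{A set of strongly normalizing $\lambda$-terms}

The Fixpoint Theorem of \cite[Section~4.2]{HLMS15} produces sets
$\set w{\pr wL\in L}$, where
\[
L=\set z{\exists x.\exists y.\ z=\pr xy\ \&\ B}
\]
and $=$ is Leibniz equality. It is used there to define a set
$\Lambda_0$ of codes of $\lambda$-terms. It is then used to define
$\Lambda$ by the recursive condition
\[
x\in\Lambda_0\ \&\ \forall y.\,(y\in\Lambda_0\imp app(x,y)\in\Lambda),
\]
where we read the printed $\subset$ as implication. The second conjunct
turns out to impose nothing.

\begin{theorem}[Collapse]
Let $\Lambda_0$ and $\Lambda$ be obtained by this construction in
intuitionistic \FPST. If $\vdash t\in\Lambda_0$, then
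$\vdash t\in\Lambda$.
\end{theorem}
\begin{proof}
From an assumption $y\in\Lambda_0$, two unfoldings, two
$\exists$-eliminations and a projection give a neutral deduction of a
Leibniz equation $s=s'$. Instantiating it at $u$ gives
$s\in u\imp s'\in u$. By the two parts of Lemma~\ref{lem:u} we obtain a
neutral deduction of $\bot$, and we apply $\s{abort}$ inside the two
$\exists$-eliminations. Thus $\forall y.\,(y\in\Lambda_0\imp C)$ has a
closed normal deduction for every $C$. Combine this with normal
deductions of $t\in\Lambda_0$ and of the reflexivity of equality. Only
introductions are then needed to reach $t\in\Lambda$, so the result is
normal.
\end{proof}

Hence $\Lambda$ provably contains every code that $\Lambda_0$ provably
contains, including codes of divergent terms. The intended reflection
between terms and deductions does hold for another set.

\begin{corollary}[Reflection of strong normalization]
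There is an implicational term $\Lambda_{SN}$ with the following
property. From an untyped $\lambda$-term $M$ one computes in polynomial
time a code $\overline M$ and a quasi-deduction $D_M$ of
$\overline M\in\Lambda_{SN}$ such that
\[
M\text{ is SN}\iff{}\vdash\overline M\in\Lambda_{SN}\iff
D_M\text{ is normalizable}\iff D_M\text{ is SN}.
\]
\end{corollary}
\begin{proof}
By K\"onig's Lemma, the binary codes of SN terms form a recursively
enumerable set. Apply Theorems~\ref{thm:rep} and~\ref{thm:main}.
\end{proof}

The deduction $D_M$ is produced without reducing $M$. We do not claim
that it has one rule per term constructor.

\section{Related work}\label{sec:related}

The restriction of na\"ive set theory to normalizable deductions is due
to Fitch and Prawitz \cite{Fitch,Prawitz}, and normalization in set
theory was studied further by Halln\"as \cite{Hallnas} and Ekman
\cite{Ekman}. The closest work to ours is the series on its encoding
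with locks \cite{HLMS15,HLLS16,HLMS17,HLMS18}. In particular, Honsell,
Lenisa, Liquori and Scagnetto \cite{HLLS16} define the partial recursive
functions by a fixed point theorem, so we do not claim undecidability of
the full theory as new. Theorem~\ref{thm:rep} removes the quantifiers,
equality, and all connectives but implication. We know of no earlier
computable bound on the size of shortest legal deductions.

It is classical that detours shorten proofs \cite{Statman,Boolos}. In
first-order logic the gain is non-elementary, but it is computably
bounded, and shortest proofs have no computable bound in the length of
the theorem. In \FPST\ the situation is reversed. The gain over normal
deductions has no computable bound, and shortest proofs are polynomial.
This has no bearing on feasible theorem proving, since the search is
moved into normalization. The idea of one object that succeeds whenever
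any candidate does is familiar from Levin's universal search
\cite{Levin}.

Several of our tools come from elsewhere. Treating comprehension terms
as function symbols is standard, see e.g.\ \cite{DM}. Casts built from
Leibniz equality and term representations are due to Weirich
\cite{Weirich} and to Baars and Swierstra \cite{BS}. The sets $V^y$
follow the nested representation of variables of Bird and Paterson
\cite{BP}, and the type $U$ is a reflexive object in the sense of Scott.
Howe \cite{Howe} extracted computation from Girard's paradox, and Brown
and Palsberg \cite{BrP} give typed self-evaluators with recursive types.
Such evaluators receive a typed representation of the program. Here only
the statement is given, and Theorem~\ref{thm:foreign} is what allows
finitely many generators to reach a proof of it. Blocking redexes with a
variable that is later replaced by the identity is folklore. For
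Lemma~\ref{lem:sn} with permutative conversions, see \cite{JM}. The pair
$(\mathcal T,\mathcal F)$ in Theorem~\ref{thm:rep} is a semivaluation in
the sense of Sch\"utte \cite{Schuette}.

Finally, the collapse of $\Lambda$ rests on the observation of
Benzm\"uller, Brown and Kohlhase \cite{BBK} that a Leibniz equation
among the assumptions simulates cut. Petersen \cite{Petersen} discusses
related difficulties of cut-free logic with unrestricted abstraction.

\end{document}
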